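\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newenvironment{interpretation}{\begin{quote}\small\textit{Interpretation.}}{\end{quote}}

\title{\textbf{Euclidean Hyperplane Search at Precision $\eps$:}\\
A Curvature Theorem and an Approximation Scheme with Exponent $1/2$}
\author{Claude}
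\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher leaves the origin of Euclidean $\R^D$ and has to reach an unknown affine hyperplane. Koch proved that the optimal deterministic competitive ratio $C_D^*$ is computable; already in the plane, his procedure optimizes over self-similar cells with doubly exponentially many vertices. Temerev has since determined $C_2^*$. We compute $C_D^*$ within a factor $1+\eps$, together with a polygonal strategy of that quality, in time $2^{\Ot(D^{5/2}/\sqrt\eps)}$. The power of $\eps$ is the same in every dimension.

The main tool is a straightening theorem: the time saved by cutting one corner pays for a deeper cut at the next. It gives an exactly optimal path of locally finite total curvature. It applies to all Euclidean search problems of finite value whose targets are superlevel sets of $1$-Lipschitz, positively homogeneous functions.

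In this larger class the exponent $1/2$ is optimal for the size of a cell. There are planar problems of bounded value, whose targets are unions of at most three lines, in which every $(1+\eps)$-optimal polygonal cell has at least $2^{\eps^{-1/2-o(1)}}$ edges. Approximating the value of such problems is PSPACE-complete when $1/\eps$ is given in unary. These lower bounds are not claimed for single hyperplanes.
\end{abstract}

\section{Introduction}
\subsection{The problem and the main results}
A \emph{path} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\R^D$ with $\gamma(0)=0$. The norm is Euclidean throughout. Following the framework of Koch \cite{Koch1}, call $\phi:\R^D\to\R$ a \emph{service} if it is $1$-Lipschitz and positively homogeneous of degree one. A \emph{problem} is a nonempty family $\Phi$ of services, and
\[
\CR(\gamma):=\sup_{\phi\in\Phi,\ d>0}\frac{\inf\{t:\phi(\gamma(t))\ge d\}}{d},
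\qquad
C^*=C^*(\Phi):=\inf_\gamma\CR(\gamma).
\]
Hyperplane search is the family of all unit linear forms. Its value is $C_D^*$, and the case $D=2$ is Shoreline search. A problem is \emph{polyhedral} if it is a finite list of maxima of finitely many rational linear forms. A \emph{three-line problem} is a planar polyhedral problem with at most three forms in each maximum; a target is then found by meeting any one of at most three lines.

A \emph{repeated cell} of factor $Q>1$ is a path satisfying $\gamma(Qt)=Q\gamma(t)$ for all $t$. Its cell is $\gamma|_{[1,Q]}$.

The main theorem of \cite{Koch1} says that $C_2^*$ can be enclosed in arbitrarily short intervals by a terminating algorithm, and \cite{Koch2} extends this to each fixed $D$. We prove the following quantitative form. The notation $\Ot$ hides polylogarithmic factors.

\begin{theorem}[Approximation scheme]\label{thm:main}
Let $\Phi$ be hyperplane search or a polyhedral problem in $\R^D$. Let an integer $\bar C\ge C^*$ and a precision $\eps\in\{\frac12,\frac13,\dots\}$ be given, and put
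\[
W:=D\,\bar C\log(2\bar C)\;\eps^{-1/2}\log^{3/2}(D\bar C/\eps).
\]
A deterministic algorithm returns rationals $L_\eps,U_\eps$ and a repeated polygonal cell $\Gamma$ with rational vertices such that
\[
L_\eps\le C^*\le\CR(\Gamma)\le U_\eps\le(1+\eps)L_\eps .
\]
Its running time is $2^{O(W)}$, times a polynomial in the length of the list in the polyhedral case. The number of edges of the cell and $\log Q$ are at most $2^{O(W)}$. A cell with these properties exists for every problem with $C^*\le\bar C$. The implied constants are absolute.

For hyperplane search one may take $\bar C=\lceil20D^{3/2}\rceil$, which gives time $2^{\Ot(D^{5/2}/\sqrt\eps)}$.
\end{theorem}

For fixed $D$, an interval of width $\eps$ containing $C_D^*$ therefore costs $2^{O(\eps^{-1/2}\log^{3/2}(1/\eps))}$ steps. The geometric reason is that a good path need not turn much.

\begin{theorem}[An optimal path of locally finite total curvature]\label{thm:regular}
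Every problem with $C^*<\infty$ has a unit-speed path of ratio $C^*$ whose velocity has total variation at most $3C^*\log(b/a)$ on $(a,b)$, whenever $0<a<1<b$.
\end{theorem}

For the class of problems in Theorem~\ref{thm:main}, the bound on the cell is sharp up to the power of the logarithm in $W$, at fixed $D=2$ and $\bar C=31$.

\begin{theorem}[Sharpness for three-line problems]\label{thm:lower}
Consider three-line problems with $C^*\le31$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is an absolute constant $A$ such that, for every sufficiently small $\eps>0$, one of these problems has the following property. Every repeated cell of ratio at most $(1+\eps)C^*$ satisfies
\[
\log Q\ge 2^{\eps^{-1/2}/\log^A(1/\eps)}.
\]
If the cell is polygonal, its number of edges obeys the same lower bound.
\item Given such a problem, a rational $c$, and $1/\eps$ in unary, distinguishing $C^*\le c$ from $C^*>(1+\eps)c$ is PSPACE-complete.
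\item Suppose this distinction can be made in time $2^{O(\eps^{-\alpha})}$ times a polynomial in the input length, where $0<\alpha<1/2$. Then every language in deterministic linear space is decidable in time $2^{\Ot(M^{2\alpha})}$ on inputs of length $M$.
\end{enumerate}
\end{theorem}

\subsection{Lineage and previous work}
Table~\ref{tab:history} lists the earlier results on the value of hyperplane search that bear on ours.

\begin{table}[ht]
\centering\small
\caption{Earlier results and what they leave open.}\label{tab:history}
\begin{tabularx}{\textwidth}{@{}p{1.3cm}p{3.7cm}XX@{}}
\toprule
Year & Reference & Contribution & Left open there\\
\midrule
1970 & Beck--Newman \cite{BN} & $C_1^*=9$. & Higher dimensions.\\
1993 & Baeza-Yates et al.\ \cite{BCR} & The planar spiral strategy. & Its optimality.\\
2022--24 & Antoniadis et al.; Bansal et al.; Ghomi--Wenk \cite{AHKS,BKK,GW} & Bounds culminating in $C_D^*=\Theta(D^{3/2})$; the last step was communicated by Nazarov. & The value in a given dimension.\\
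2026 & Koch \cite{Koch1,Koch2} & Reduction to cells; computability of every $C_D^*$. & The size that a nearly optimal cell must have.\\
2026 & Temerev \cite{Tem1,Tem2} & $C_2^*\ge12.59$, then a computer-assisted proof that the spiral is optimal, with $C_2^*=13.8111\ldots$ & Dimensions $D\ge3$ and other targets.\\
\bottomrule
\end{tabularx}
\end{table}

For planar Shoreline search, Temerev's exact value supersedes any approximation scheme. The new content of Theorem~\ref{thm:main} lies in all dimensions $D\ge3$, where to our knowledge no value is known, and in the other families of targets.

The closest earlier argument is that of \cite{Koch1}, on which \cite{Koch2} builds. It codes a state by its support function on a net of the sphere. For fixed $D\ge2$ this gives $\log Q\le2^{\Ot(\eps^{-(D-1)})}$ \cite[Theorem~5.1 and Appendix~A]{Koch1}. The planar cell is then cut into about $Q/\eps$ chords, a doubly exponential number. Quantifier elimination in that many variables gives, by the standard estimates, a triply exponential time bound. Theorem~\ref{thm:main} removes one exponential from the number of edges and two from the time, and it replaces the exponent $D-1$ by $1/2$.

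We use two observations from Part~II of \cite{Koch1}: the distant past can be forgotten (``sliding memory''), and saved time compensates for lost support (``clock credit''). Approximating an optimal ratio through finitely many recent histories is the method of G\"unther, Maurer, Megow and Wiese \cite{GMMW} in scheduling. An approximation scheme for offline tours of hyperplanes is given in \cite{AFHS}. The quadratic accuracy of interpolation with free knots is classical \cite{DeVore}.

Our lower bound averages one-dimensional projections, as do \cite{Tem1} and the appendices of \cite{Koch1}. Its combinatorial part uses Dinur's assignment testers \cite{Dinur} and the conflict graph of Feige et al.\ \cite{FGLSS}. Encoding the states of a space-bounded computation and testing them locally is a device used for reconfiguration problems in \cite{HO,KM}.

\subsection{Contributions and logical status}
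\begin{description}[leftmargin=3em,labelwidth=2.4em]
\item[C1.] A straightening theorem: any arc can be replaced by a polygon whose turning is logarithmic in the inverse of the permitted delay (Theorem~\ref{thm:straight}).
\item[C2.] A finite graph whose best cycle gives both the value and a strategy (Proposition~\ref{prop:cycle}).
\item[C3.] Planar search problems whose nearly optimal paths must carry out a prescribed computation (Theorem~\ref{thm:realize}).
\end{description}
Part~I proves Theorems~\ref{thm:main} and~\ref{thm:regular} from elementary analysis. Part~II proves Theorem~\ref{thm:lower}. It uses Savitch's theorem and two published results stated in Appendix~\ref{app:pcp}. No proof depends on a numerical computation or on a complexity hypothesis.

\subsection{Overview of the proof}
\paragraph{Link 1: from saved time to bounded turning.}
Moving a corner of size $\kappa$ inward by $w$ saves about $\kappa w$ units of time. At ratio $C$, a saving $S$ made earlier allows $w=S/C$. Savings therefore grow exponentially with the total turning. They cannot exceed the length of the arc, so a suitably minimal arc turns little.

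\paragraph{Link 2: from bounded turning to a small alphabet.}
Between times $2^k$ and $2^{k+1}$, such a path is approximated to relative accuracy $\eps$ by $\Ot(\eps^{-1/2})$ segments. We round these polygons to a lattice and call them tiles.

\paragraph{Link 3: from tiles to a cycle.}
Only the last $O(\log 2\bar C)$ tiles affect the ratio. Short words of tiles form a finite graph, and each of its cycles is a cell.

In summary,
\[
\text{optimal path}\xrightarrow{\text{straightening}}\text{bounded turning}
\xrightarrow{\text{free knots}}\text{tiles}
\xrightarrow{\text{best cycle}}\text{value and cell}.
\]
Part~II goes in the opposite direction. A circular arc can store $n$ bits in corners of height about $n^{-2}$. We design targets that compare the bits on consecutive half-turns, and make the path run a binary counter.

\part{The approximation scheme}

\section{Levels, delay, and turning}
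Let $B$ be the closed unit ball. For a nonempty compact set $S$ and a path $\gamma$, define the guaranteed levels
\[
m(S):=\inf_{\phi\in\Phi}\max_{z\in S}\phi(z),\qquad m_\gamma(t):=m(\gamma[0,t]).
\]
By definition, $\CR(\gamma)\le C$ if and only if $Cm_\gamma(t)\ge t$ for all $t$. The function $m$ is positively homogeneous and satisfies $m(S)\le\max_S\norm z$, so $C^*\ge1$. Moreover,
\begin{align}
S\subset S'+\rho B&\quad\Longrightarrow\quad m(S)\le m(S')+\rho,\label{eq:lip}\\
S'\subset\rho B,\ \ m(S\cup S')>\rho&\quad\Longrightarrow\quad m(S\cup S')=m(S).\label{eq:forget}
\end{align}
The first implication holds because services are $1$-Lipschitz. The second holds because no service exceeds $\rho$ on $S'$. By \eqref{eq:lip} and the Arzel\`a--Ascoli theorem, a finite value $C^*$ is attained.

Given $C\ge1$, say that $\gamma$ has \emph{delay} $E$ if $Cm_\gamma(t)\ge t-E$ for all $t\ge0$. The \emph{turning} of a curve on an open interval is the essential total variation of its velocity there. For a unit-speed polygon with successive directions $\tau_k$, it equals $\sum_k\norm{\tau_{k+1}-\tau_k}$.

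\section{Straightening theorem}
\subsection{Statement and proof}
\begin{theorem}[Straightening with a small delay]\label{thm:straight}
Let $C\ge1$, $T\ge0$ and $L,\sigma>0$, and let $\gamma$ have delay $E$. There is a unit-speed polygon $\beta$ from $\gamma(T)$ to $\gamma(T+L)$, of length at most $L$ and of turning at most
\[
C\log(1+2L/\sigma),
\]
with the following property. The path that follows $\gamma|_{[0,T]}$, then $\beta$, then $\gamma|_{[T+L,\infty)}$ has delay $E+\sigma$.
\end{theorem}

\begin{interpretation}
The searcher borrows a little time and spends it on cutting corners. Each corner of size $\kappa$ multiplies the available time by at least $e^{\kappa/C}$.
\end{interpretation}

\begin{proof}
\step{1. A finite minimization.}
Choose $n$ so that $h:=L/n$ satisfies $(C+1)h\le\sigma/2$. Put $a_i:=\gamma(T+ih)$ and $P:=2L/\sigma$. For points $b_0=a_0,b_1,\dots,b_n=a_n$, write $t_j:=\sum_{i=1}^j\norm{b_i-b_{i-1}}$. Minimize $t_n+Pz$ over these points and $z\ge0$, subject to
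\begin{equation}\label{eq:constraints}
t_j+C\norm{b_i-a_i}\le jh+z\qquad(0\le i\le j\le n).
\end{equation}
The choice $b_i=a_i$, $z=0$ is feasible and has value at most $L$. By compactness a minimizer exists, and it satisfies $t_n\le L$ and $z\le\sigma/2$. Let $\beta$ be its polygon and $\tilde\gamma$ the modified path.

\step{2. The delay.}
Put $\rho_j:=h+\max_{i\le j}\norm{b_i-a_i}$. If $t_j\le t<t_{j+1}$, then $\gamma[0,T+jh]\subset\tilde\gamma[0,T+t]+\rho_jB$. Also, \eqref{eq:constraints} for $j+1$ gives
\[
t+C\rho_j\le jh+(C+1)h+z\le jh+\sigma .
\]
Hence, by \eqref{eq:lip},
\[
Cm_{\tilde\gamma}(T+t)\ge T+jh-E-C\rho_j\ge T+t-E-\sigma .
\]
If $t=t_n+s$ with $s\ge0$, the same estimate applies with $L+s$ in place of $jh$ and $\rho_n$ in place of $\rho_j$. Before time $T$ nothing has changed.

\step{3. Cutting all corners at once.}
Group consecutive equal points $b_i$ into clusters, numbered $0,\dots,r$. If $r\le1$ there is no turning. Otherwise let $\tau_k$ be the unit vector from cluster $k-1$ to cluster $k$, and put $\kappa_k:=\norm{\tau_{k+1}-\tau_k}\le2$ for $0<k<r$. Fix $C'>C$ and define
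\[
S_0:=1,\qquad w_k:=\frac{S_{k-1}}{C'-\kappa_k/2},\qquad S_k:=S_{k-1}+w_k\kappa_k\qquad(0<k<r).
\]
Since $C'w_k=S_{k-1}+w_k\kappa_k/2$ lies in $[S_{k-1},S_k]$, the sequence $(w_k)$ is nondecreasing.

Increase $z$ at rate $1$. Move cluster $k$ with velocity $v_k:=w_k(\tau_{k+1}-\tau_k)/\kappa_k$, taking $v_k=0$ if $\kappa_k=0$ or $k\in\{0,r\}$. Let $j$ belong to cluster $k$, with $0<k<r$. Summation by parts and the identity $\ip{\tau_k}{\tau_{k+1}-\tau_k}=-\kappa_k^2/2$ give
\[
\dot t_j=\sum_{l=1}^k\ip{\tau_l}{v_l-v_{l-1}}=-\sum_{0<l<k}w_l\kappa_l-\frac{w_k\kappa_k}2,
\qquad\text{so}\qquad \dot z-\dot t_j=C'w_k .
\]
Every $b_i$ with $i\le j$ moves at speed at most $w_k$. The slack in \eqref{eq:constraints} therefore has a positive right derivative. The same holds in cluster $0$, where $\dot z-\dot t_j=1$ and no point moves. It also holds in cluster $r$, where $\dot z-\dot t_j=S_{r-1}\ge C'w_{r-1}$. Thus the motion is feasible for a short time.

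\step{4. The turning.}
Minimality gives $0\le\dot t_n+P\dot z=1-S_{r-1}+P$. On the other hand,
\[
\frac{S_k}{S_{k-1}}=\frac{C'+\kappa_k/2}{C'-\kappa_k/2}\ge e^{\kappa_k/C'} .
\]
Therefore $\sum_k\kappa_k\le C'\log(1+P)$. Let $C'\downarrow C$.
\end{proof}

\subsection{A uniform bound at every scale}
\begin{corollary}\label{cor:octave}
Let $C=C^*<\infty$ and $0<\delta\le1/2$. There is a path $\gamma$ with
\[
Cm_\gamma(t)\ge(1-2\delta)t\qquad(t\ge1)
\]
which, on each interval $(2^k,2^{k+1})$ with $k\ge0$, is a unit-speed polygon of turning at most $C\log(4C/\delta)$.
\end{corollary}

\begin{proof}
Start with an optimal path $\gamma_0$, and suppose that $\gamma_k$ has delay $\delta2^k$. Then $\gamma_k$ first reaches norm $2^{k+1}$ at a time $2^k+L\le(2C+\delta)2^k$, with $L>0$. Apply Theorem~\ref{thm:straight} with $T=2^k$ and $\sigma=\delta2^k$. The new path $\gamma_{k+1}$ has delay $\delta2^{k+1}$. The inserted polygon starts at norm at most $2^k$, so it occupies at least the time interval $[2^k,2^{k+1}]$. Its turning obeys the stated bound because $1+2L/\sigma\le4C/\delta$.

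Later steps do not alter $\gamma_{k+1}$ on $[0,2^{k+1}]$. The limit path therefore satisfies $Cm_\gamma(t)\ge t-\delta2^{k+1}\ge(1-2\delta)t$ on $[2^k,2^{k+1}]$.
\end{proof}

\subsection{An exactly optimal path}
\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Put $C=C^*$ and let $R$ be large. An optimal path reaches norm $R$ by time $CR$. Straighten this initial arc with $\sigma=1$. We obtain a path $\gamma_R$ of delay $1$ which, on $(0,R)$, has unit speed and turning at most $C\log(1+2CR)$. Let $\nu$ be the image of this turning measure under $t\mapsto\log t$.

Consider the union of all bounded open intervals $J$ with $\nu(J)>3C|J|$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence this union has measure at most
\[
\frac{2\nu(\R)}{3C}\le\Bigl(\frac23+o(1)\Bigr)\log R .
\]
It therefore misses $\log\lambda$ for some $\lambda\in[R^{1/8},R^{7/8}]$. The path $t\mapsto\gamma_R(\lambda t)/\lambda$ has delay $1/\lambda$. Its turning on $(a,b)$ is at most $3C\log(b/a)$ whenever $0<a<1<b<R^{1/8}$.

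Let $R\to\infty$ along a sequence for which these paths converge locally uniformly. The limit has delay $0$ by \eqref{eq:lip}. By Helly's selection theorem, the velocities converge almost everywhere along a subsequence. Thus unit speed and the variation bound pass to the limit.
\end{proof}

\section{From bounded turning to finitely many tiles}
With the data of Theorem~\ref{thm:main}, set
\[
\delta:=\frac{\eps}{12},\qquad N:=\frac{\bar C}{\delta},\qquad V:=\bar C\log(4N),
\]
and fix an integer $n$ with $\sqrt{VN}\le n\le2\sqrt{VN}$. A \emph{tile} is a $(1+2/N)$-Lipschitz, piecewise affine map $f:[1,2]\to3B$ with at most $4n$ pieces. Its knots, including $1$ and $2$, are required to lie in $N^{-1}\Z$, and its values at the knots in $(DN^2)^{-1}\Z^D$.

\begin{lemma}[Approximation by tiles]\label{lem:tiles}
Let $\gamma$ be given by Corollary~\ref{cor:octave}, and put $g_k(t):=2^{-k}\gamma(2^kt)$. There are tiles $f_k$, $k\ge0$, with $f_k(2)=2f_{k+1}(1)$ and $\norm{f_k-g_k}\le2/N$ on $[1,2]$.
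\end{lemma}

\begin{proof}
The turning of $g_k$ on $(1,2)$ is at most $V$. Cut this interval at the multiples of $1/n$, and at the first times when the accumulated turning reaches $jV/n$, $0<j<n$. There are at most $2n-2$ cuts. Each open piece has length at most $1/n$ and turning at most $V/n$.

Replace each cut by its lower and upper roundings in $N^{-1}\Z$, and interpolate $g_k$ affinely between the new cuts. There are at most $4n$ pieces, and each either lies inside an old piece or has length $1/N$. In the first case the velocity differs from its mean by at most $V/n$, so the error is at most $V/n^2\le1/N$. In the second case the error is at most $1/N$, since both maps are $1$-Lipschitz and agree at both ends.

Round the values at all knots but the last to the lattice, with error at most $1/(2N^2)$. Set $f_k(2):=2f_{k+1}(1)$, with error at most $1/N^2$. The knots are at least $1/N$ apart, so the speed increases by at most $2/N$.
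\end{proof}

\section{The window graph and the optimal value}
Let $w$ be the least integer with $2^w>2\bar C$. A \emph{window} is a word of tiles $(f_{-w},\dots,f_0)$ with $f_i(2)=2f_{i+1}(1)$. It defines a curve $F:[2^{-w},2]\to\R^D$ by $F(2^it)=2^if_i(t)$. Its \emph{score} is
\[
\min_{1\le t\le2}\frac{m(F[2^{-w},t])}{t}.
\]
Give each window a \emph{weight} in $(2N)^{-1}\Z$ that is at most its score and at least its score minus $1/N$. Draw an arc from $(f_{-w},\dots,f_0)$ to every window of the form $(f_{-w+1},\dots,f_0,f)$. Let $\mu$ be the maximum, over directed cycles, of the least weight on the cycle.

\begin{proposition}[Best cycle]\label{prop:cycle}
The graph has a cycle, and $\mu>0$. A cycle of length $p$ attaining $\mu$ gives a repeated polygonal cell $\Gamma$ with rational vertices, factor $2^p$ and at most $4np$ edges, such that
\begin{equation}\label{eq:sandwich}
\frac{1-5\delta}{\mu}\le C^*\le\CR(\Gamma)\le\frac{1+2\delta}{\mu}.
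\end{equation}
\end{proposition}

\begin{proof}
\step{1. From a path to a cycle.}
Use Lemma~\ref{lem:tiles} and fix $k\ge w$. For $1\le t\le2$,
\[
m(g_k[0,t])\ge\frac{(1-2\delta)t}{C^*}>2^{-w}.
\]
By \eqref{eq:forget}, the part of $g_k$ before time $2^{-w}$ can be deleted without changing this level. The curve of the window $(f_{k-w},\dots,f_k)$ is within $2/N$ of $g_k$. By \eqref{eq:lip}, its weight is at least
\[
\frac{1-2\delta}{C^*}-\frac3N\ge\frac{1-5\delta}{C^*}.
\]
These windows form an infinite walk in a finite graph, so they contain a cycle. This proves the first inequality.

\step{2. From a cycle to a cell.}
A cycle of length $p$ spells a $p$-periodic sequence of tiles $(f_k)_{k\in\Z}$. Put $G(0)=0$ and $G(2^kt)=2^kf_k(t)$. This curve is $(1+2\delta)$-Lipschitz and satisfies $G(2^pt)=2^pG(t)$. All its windows have score at least $\mu$, so $m(G[0,t])\ge\mu t$ for every $t>0$. Take $\Gamma(t):=G(t/(1+2\delta))$.
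\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_\eps$ and $U_\eps$ be the outer terms of \eqref{eq:sandwich}. Their quotient is at most $1+\eps$ because $\delta=\eps/12$. By Appendix~\ref{app:count}, there are $2^{O(W)}$ windows. This bounds $p$ and proves the existence statement for every problem. The same appendix computes the weights in the two algorithmic cases. A best cycle is found by trying each weight as a threshold and testing whether the windows of at least that weight contain a cycle. This takes time polynomial in the size of the graph.

For hyperplanes, use a cross-polytope as in \cite{AHKS}. The cell $e_1,\dots,e_D,-e_1,\dots,-e_D,2e_1$ has length at most $5D$ and factor $2$. During this cell the elapsed time is at most $10D$, and the preceding copy guarantees level $1/(2\sqrt D)$. Hence $C_D^*\le20D^{3/2}$.
\end{proof}

\part{Sharpness for unions of three lines}

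\section{Storing bits on a half-turn}
\subsection{Layered graphs}
A \emph{layered graph} consists of integers $1\le b\le n$, a graph $E_0$ on $[n]=\{1,\dots,n\}$ with no independent set larger than $b$, and a relation $E_1\subset[n]^2$. A \emph{schedule} is a sequence $(I_k)_{k\in\Z}$ of $E_0$-independent sets such that $(I_{k-1}\times I_k)\cap E_1=\varnothing$ for all $k$. Its \emph{defect} is $\max_k(b-|I_k|)$.

We turn each layered graph into a search problem. The construction uses a small absolute rational constant $\eta>0$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ do not depend on $\eta$. All other constants are chosen after $\eta$ is fixed.

\subsection{The model excursion}
Write $z=(x,y)$ and $u_\theta=(\cos\theta,\sin\theta)$. Consider the half-circle $c+\eta u_\theta$, $|\theta|\le\pi/2$, with center $c:=(1,2\eta/3)$. To \emph{raise} an interval $J=[\theta_J-a_J,\theta_J+a_J]$ is to replace its arc by the two tangent segments issuing from the ends of that arc. The three intervals
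\[
[-\pi/2,-\pi/6],\qquad[-\pi/6,\pi/6],\qquad[\pi/3,\pi/2]
\]
are called \emph{permanent}. Divide $[\pi/6,\pi/3]$ into $n$ intervals $J_i$, with midpoints $\theta_i$ and common half-width $a:=\pi/(12n)$.

For $I\subset[n]$, the model excursion $\mathcal E_I$ runs horizontally from $(0,-\eta/3)$ to the bottom of the half-circle. It follows the half-circle with the permanent intervals and all $J_i$, $i\notin I$, raised. It then returns horizontally to $(0,5\eta/3)$, which is $-5$ times its starting point.

For $|\theta|\le\pi/2$ and $i\in[n]$ define
\[
H(\theta):=\ip{u_\theta}{c}+\eta\cdot
\begin{cases}\cos(\theta-\theta_J)/\cos a_J,&\theta\in J,\ J\text{ permanent},\\ 1,&\theta\in[\pi/6,\pi/3],\end{cases}
\qquad
H_i:=\ip{u_{\theta_i}}{c}+\frac{\eta}{\cos a}.
\]
The support function of $\mathcal E_I$ is at least $H$, and it equals $H_i$ at $\theta_i$ when $i\notin I$. With $\omega:=2\eta(\tan a-a)=\Theta(n^{-3})$, direct integration gives
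\begin{equation}\label{eq:corner}
2\sin a_J\,H(\theta_J)=\int_JH\quad(J\text{ permanent}),\qquad 2\sin a\,H_i=\int_{J_i}H+\omega .
\end{equation}
When $|I|=b$, the length of $\mathcal E_I$ is
\[
\ell:=\int_{-\pi/2}^{\pi/2}H+(n-b)\omega=2+O(\eta).
\]
Put $T:=5\ell/4=5/2+O(\eta)$.

\subsection{The targets}
Define
\[
X_\theta(z):=\frac{\ip{u_\theta}z}{H(\theta)},\qquad Y_i(z):=\frac{\ip{u_{\theta_i}}z}{H_i},\qquad s_0:=\frac{H(0)}5,\qquad s_1:=s_0+\frac\eta4 .
\]
For $|\theta|\le4\pi/9$ and $i\in[n]$,
\begin{equation}\label{eq:forms}
X_\theta(z),\ Y_i(z)=(1+O(\eta))\,x+O(|y|),
\end{equation}
with constants independent of $\eta$. Let $\Psi$ consist of the following functions and their compositions with $z\mapsto-z$:
\begin{align}
&(T+s_0)\,(-x/s_0),\tag{S1}\\
&(T+\tfrac12)\max\{-2x,\ X_\theta\},&&|\theta|\le4\pi/9,\tag{S2}\\
&(T+\tfrac12)\max\{-2x,\ Y_i,\ Y_j\},&&\{i,j\}\in E_0,\tag{S3}\\
&(T+s_1)\max\{-x/s_1,\ -5Y_i,\ Y_j\},&&(i,j)\in E_1.\tag{S4}
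\end{align}
Each has the form $(T+s)\max\{-x/s,\dots\}$ with $s\le1/2$. We call $-x/s$ its \emph{clock}. The Lipschitz constants are at most $27+O(\eta)<29$. We normalize them in Section~\ref{sec:consequences}. Until then, $m_\gamma$ is defined from $\Psi$ by the usual formula.

\begin{theorem}[Realization of schedules]\label{thm:realize}
There are absolute constants $n_0$ and $K$ such that the following holds for every layered graph with $n\ge n_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some path satisfies $m_\gamma(t)\ge(1-Kn^{-2})t$ for all $t$. If a schedule of defect $0$ exists, some path satisfies $m_\gamma(t)\ge t$ for all $t$.
\item Let $0<\eps\le n^{-2}$, and let a path satisfy $m_\gamma(t)\ge(1-\eps)t$ for all $t$. Then there is a schedule of defect at most $K\eps n^3$. If $\gamma$ is a repeated cell of factor $Q$, this schedule has a period $p\le\log Q$. If the cell is also polygonal, it has at least $p$ edges.
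\end{enumerate}
\end{theorem}

\begin{interpretation}
Targets (S1) and (S2) force a thin spiral that grows by a factor close to $5$ at each half-turn. Targets (S3) force enough corners to use up its spare time. Targets (S4) compare the corners of two consecutive half-turns.
\end{interpretation}

\begin{proof}[Proof of \textup{(a)}]
Given a schedule of defect $0$, traverse the curves $(-5)^k\mathcal E_{I_k}$, $k\in\Z$, at unit speed. Excursion $k$ ends at time $5^kT$. Rescaling by $(-5)^{-k}$ only shifts the schedule. It is therefore enough to show that each function (S1)--(S4) has record at least $t$ for $T\le t\le25T$. Even shifts then handle these functions at all times, and odd shifts handle their reflections.

At time $T$ the record is at least $T+s$. For (S1) this is due to excursion $-1$, and for (S2) to excursion $0$. For (S3) and (S4) it follows from the definition of a schedule.

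For $T+s\le t\le T+5$ we have $-x=t-T$, and $(T+s)(t-T)/s\ge t$. After that, the record is at least $5(T+s)/s$. For $s\in\{s_0,s_1\}$ this is $67.5+O(\eta)$, which exceeds $25T=62.5+O(\eta)$.

For $s=1/2$ this record is $30+O(\eta)$, which suffices until time $29$. For $29\le t\le5T+25$ the position is $(t-5T,O(\eta))$. By \eqref{eq:forms}, the value of (S2) or (S3) is then at least $3(t-5T)-O(\eta)>t$. It reaches $75-O(\eta)>25T$.

If no such schedule exists, use arbitrary sets $I_k$ of size $b$. Since $H_i=H(\theta_i)+O(n^{-2})$, the only change is a relative loss $O(n^{-2})$ in the record at time $T$.
\end{proof}

\section{Rigidity of nearly optimal paths}
\begin{lemma}[Length of an excursion]\label{lem:crofton}
Let a rectifiable planar curve have both ends on the line $x=0$, and let $h(\theta)$ be its support function in direction $u_\theta$.
\begin{enumerate}[label=\textup{(\roman*)}]
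\item Its length is at least $\int_{-\pi/2}^{\pi/2}h$. In case of equality, every projection $\ip{u_\theta}{\cdot}$ with $|\theta|\le\pi/2$ is nondecreasing along the curve up to its maximum, and nonincreasing afterwards.
\item For every interval $J$ as above, $\int_Jh\ge2\sin a_J\,h(\theta_J)$. In case of equality, $h(\theta)=\ip{u_\theta}Z$ on $J$ for some point $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The length equals $\frac12\int_{-\pi/2}^{\pi/2}\Var\ip{u_\theta}\cdot\,d\theta$. If $P$ and $P'$ are the ends, then
\[
\Var\ip{u_\theta}\cdot\ge2h(\theta)-\ip{u_\theta}{P+P'},
\]
and the last term has integral zero. Both sides are continuous in $\theta$, so equality of the integrals forces equality for every $\theta$. This proves (i). For (ii), let $Z$ maximize $\ip{u_{\theta_J}}\cdot$ on the curve, and integrate $h(\theta)\ge\ip{u_\theta}Z$ over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}\textup{(b)}]
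We take $n_0$ large, so that $\eps$ is as small as needed compared with $\eta$.

\step{1. Excursions.}
Write $\gamma=(x,y)$. By (S1) and its reflection, both records $\max_{[0,t]}(\pm x)$ lie between a positive multiple of $t$ and $t$. Consider the two sets of times $t>0$ at which $x$, respectively $-x$, equals its record. They are disjoint and closed in $(0,\infty)$, and each accumulates at $0$ and at $\infty$. They therefore split into a locally finite sequence of alternating runs, indexed by $k\in\Z$ so that run $k$ has sign $(-1)^k$.

Let $T_k$ be the first zero of $x$ after run $k$. It precedes run $k+1$. \emph{Excursion $k$} is the part of the path over $[T_{k-1},T_k]$. It contains a maximizer of $(-1)^kx$ over $[0,T_{k+1}]$. Put
\[
r_k:=\frac{T_k}T,\qquad \rho_k:=\frac{r_k}{r_{k-1}}>1,\qquad \gamma_k(t):=\frac{(-1)^k\gamma(r_kt)}{r_k}.
\]
We call $\gamma_k$ \emph{frame $k$}. It satisfies the same hypothesis as $\gamma$. In this frame, excursion $k$ occupies $[T/\rho_k,T]$. Let $h_k$ be its support function there, and define its excess reach and excess duration by
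\[
d_k:=h_k(0)-H(0),\qquad \Delta_k:=T\Bigl(1-\frac1{\rho_k}\Bigr)-\ell=T\Bigl(\frac15-\frac1{\rho_k}\Bigr).
\]
Going out and back takes time, so
\begin{equation}\label{eq:outback}
2h_k(0)\le T(1-1/\rho_k).
\end{equation}
In particular the sequence $(d_k)$ is bounded.

\step{2. The test imposed by a target.}
In frame $k$, apply the hypothesis at time $t=T+s-\eps$ to a function with clock $-x/s$. We have $(1-\eps)t>(1-2\eps)(T+s)$. On $[T,t]$ the clock is at most $1-\eps/s\le1-2\eps$. Consequently:
\begin{quote}
$(\ast)$ either the clock exceeds $1-2\eps$ before time $T$, or another form in the maximum exceeds $1-2\eps$ before time $T+s$.
\end{quote}
For (S1) this reads
\begin{equation}\label{eq:S1}
h_{k-1}(0)/\rho_k\ge(1-2\eps)H(0)/5.
\end{equation}
For (S2) with $\theta=0$, note that $x\le1/2$ on $[T,T+1/2]$. Hence
\begin{equation}\label{eq:alt}
h_k(0)\ge(1-2\eps)H(0)\qquad\text{or}\qquad h_{k-1}(0)/\rho_k\ge(1-2\eps)/2 .
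\end{equation}

\step{3. The growth factor is close to $5$.}
In this paragraph inequalities hold up to $O(\eta)$. By \eqref{eq:outback} and \eqref{eq:S1}, always $\rho_k\le\frac{25}4(1-1/\rho_{k-1})$. The first case of \eqref{eq:alt} gives $\rho_k\ge5$, and the second gives $\rho_k\le\frac52(1-1/\rho_{k-1})$. Suppose the second case holds at $k$. Then $\rho_k\le5/2$ and $\rho_{k+1}\le15/4$, so the second case holds at $k+1$, and $\rho_{k+1}\le3/2$. For the same reason it holds at $k+2$, and $\rho_{k+2}\le5/6$. This contradicts $\rho_{k+2}>1$.

Thus the first case always holds, and $d_k\ge-O(\eps)$. Apply $1/(1+v)\ge1-v$ with $v=d_{k-1}/H(0)$ in \eqref{eq:S1}. Since $T/(5H(0))=1/2+O(\eta)$, we get
\begin{equation}\label{eq:contract}
\Delta_k\le\tfrac23d_{k-1}+O(\eps),
\end{equation}
with a constant independent of $\eta$. Also $\Delta_k\ge2d_k-O(\eta)$ by \eqref{eq:outback}. Taking suprema over $k$ gives $d_k,\Delta_k=O(\eta)$, and hence $\rho_k=5+O(\eta)$.

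\step{4. Where the targets are served.}
In its own frame, an excursion has length at most $2+O(\eta)$ and horizontal variation at least $2-O(\eta)$. It follows that $x\ge-O(\eta)$ on it. The squared length is at least $\Var(x)^2+\Var(y)^2$, so its vertical variation is $O(\sqrt\eta)$. Summing over the excursions gives $|y(t)|=O(\sqrt\eta)\,t$.

Now work in frame $k$, up to time $T+1/2$.
\begin{itemize}
\item Outside excursion $k$ we have $x\le1/2$, since the earlier record is $1/25+O(\eta)$.
\item Before time $T$ we have $-x\le1/5+O(\eta)$.
\item Before time $T$ and outside excursion $k-1$ we have $-x\le1/125+O(\eta)$.
\end{itemize}
By \eqref{eq:forms}, the forms $X_\theta$ and $Y_j$ can exceed $1-2\eps$ only on excursion $k$. Before time $T$, the form $-5Y_i$ can do so only on excursion $k-1$, and the clock $-2x$ cannot do so at all. Thus $(\ast)$ for (S2) gives
\begin{equation}\label{eq:support}
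h_k(\theta)\ge(1-2\eps)H(\theta)\qquad(|\theta|\le4\pi/9).
\end{equation}
For $\Lambda\ge2$ define
\[
I_k(\Lambda):=\{i\in[n]:h_k(\theta_i)<(1-\Lambda\eps)H_i\}.
\]
By $(\ast)$ for (S3), this set is $E_0$-independent. In particular its size is at most $b$.

\step{5. The length budget.}
Apply Lemma~\ref{lem:crofton}(i) to excursion $k$. Bound the integral by Lemma~\ref{lem:crofton}(ii) on the permanent intervals and on the $J_i$ with $i\notin I_k(\Lambda)$, and by \eqref{eq:support} elsewhere. The midpoints $-\pi/3$, $0$ and $5\pi/12$ lie in the range of \eqref{eq:support}. The central interval contributes the excess $2\sin(\pi/6)d_k=d_k$. By \eqref{eq:corner},
\begin{equation}\label{eq:budget}
\Delta_k\ge d_k+\omega\bigl(b-|I_k(\Lambda)|\bigr)-O(\Lambda\eps).
\end{equation}
Take $\Lambda=2$ and combine this with \eqref{eq:contract}. We obtain $d_k\le\frac23d_{k-1}+O(\eps)$. Since $(d_k)$ is bounded and $d_k\ge-O(\eps)$,
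\begin{equation}\label{eq:sharp}
d_k=O(\eps),\qquad\Delta_k=O(\eps),\qquad\rho_k=5+O(\eps).
\end{equation}
Returning to \eqref{eq:budget} gives $b-|I_k(\Lambda)|=O(\Lambda\eps n^3)$ for every $\Lambda\ge2$.

\step{6. The direction of rotation.}
We claim that, if $n_0$ is large, then in every frame
\begin{equation}\label{eq:height}
y\ge\eta\quad\text{on }[T,T+1/2].
\end{equation}
Otherwise take counterexamples with $n\to\infty$, so that $\eps\to0$ and $\ell\to\int H$. Along a subsequence, excursions $k$ and $k+1$, each in its own frame, converge uniformly to $1$-Lipschitz curves. By \eqref{eq:support} and \eqref{eq:sharp}, each limit has duration $\int H$, ends on $x=0$, and support function $h\ge H$ for $|\theta|\le4\pi/9$. The first ends at $-5$ times the starting point of the second.

For either limit, Lemma~\ref{lem:crofton} and \eqref{eq:corner} give $\int H\ge\text{length}\ge\int h\ge\int H$. Equality thus holds in part (i), and in part (ii) on each permanent interval $J$. On such an interval $h-H$ has the form $\ip{u_\theta}{Z'}$. It is nonnegative near $\theta_J$ and vanishes at $\theta_J$, so it is zero. In particular $h(\pm\pi/2)=H(\pm\pi/2)$, and the range of $y$ is $[-\eta/3,5\eta/3]$. Both $y$ and $-y$ first rise and then fall, in the weak sense. Hence $y$ is monotone, and the two ends have heights $-\eta/3$ and $5\eta/3$ in some order.

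For $\pi/3<|\theta|<\pi/2$, a maximizer $(x,y)$ of $\ip{u_\theta}\cdot$ satisfies
\[
x\cos\theta=H(\theta)-y\sin\theta\ge\cos\theta+\eta-|y-2\eta/3|\ge\cos\theta .
\]
It is thus not reached before one unit of time has elapsed. During that unit all these projections are nondecreasing. Letting $\theta\to\pm\pi/2$ shows that $y$ is constant there.

The final height of the first limit lies both in $\{-\eta/3,5\eta/3\}$ and in $\{5\eta/3,-25\eta/3\}$. So it is $5\eta/3$, and in the limit of frame $k$ it is kept for five more units of time. This contradicts the failure of \eqref{eq:height}.

\step{7. Consecutive layers.}
Let $(i,j)\in E_1$ and apply $(\ast)$ to (S4) in frame $k$. By \eqref{eq:sharp}, the clock is at most $(s_0+O(\eps))/s_1<1-2\eps$ before time $T$. Recall that $\theta_i\in[\pi/6,\pi/3]$ and $5s_0=1+\eta/\cos(\pi/6)$. On $[T,T+s_1]$, \eqref{eq:height} gives
\[
-\ip{u_{\theta_i}}z\le s_1\cos\theta_i-\frac\eta2\le\frac{\cos\theta_i+\eta}5-\frac\eta4\le\frac{H_i}5-\frac\eta4 .
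\]
Hence $-5Y_i<1-2\eps$ there. By Step~4, it follows that
\[
h_k(\theta_j)>(1-2\eps)H_j\qquad\text{or}\qquad 5h_{k-1}(\theta_i)/\rho_k>(1-2\eps)H_i .
\]
By \eqref{eq:sharp}, there is an absolute constant $\Lambda\ge2$ for which this implies $j\notin I_k(\Lambda)$ or $i\notin I_{k-1}(\Lambda)$. Thus $(I_k(\Lambda))_k$ is a schedule, and its defect is $O(\eps n^3)$ by Step~5.

\step{8. Periodicity.}
Suppose $\gamma(Qt)=Q\gamma(t)$. Multiplication by $Q$ shifts the runs by an even number $p>0$. Then $T_{k+p}=QT_k$ and $\gamma_{k+p}=\gamma_k$, so the schedule has period $p$. Also $Q=\rho_1\cdots\rho_p\ge4^p$. Finally, the $p$ zeros $T_k\in[1,Q)$ are separated by times at which $x\ne0$. Between two of them $x$ is not monotone, so no edge of a polygonal cell contains both.
\end{proof}

\section{Long cells and computational hardness}\label{sec:consequences}
A Boolean circuit \emph{describes} a directed graph on a set $\{0,1\}^r$ if it accepts exactly the pairs that are arcs. The size of a circuit includes its inputs. The next lemma is proved in Appendix~\ref{app:pcp}.

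\begin{lemma}[Robust encoding of walks]\label{lem:pcp}
There is an absolute constant $\xi>0$ with the following property. Let a circuit of size $M$ describe a directed graph $\mathcal G$ with at least one arc. In polynomial time one can construct a layered graph with $M\le n\le\Ot(M)$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\mathcal G$ has a cycle, there is a schedule of defect $0$;
\item a schedule of defect at most $\xi M$ yields a two-sided infinite walk in $\mathcal G$, and every period of the schedule is a period of the walk.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\step{1. A rational instance.}
Take a circuit of large size $M$ as in Lemma~\ref{lem:pcp}, its layered graph, and the associated family $\Psi$. For a suitable absolute constant $A_0$, every
\begin{equation}\label{eq:epsM}
0<\eps\le M^{-2}\log^{-A_0}M
\end{equation}
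satisfies $4\eps\le n^{-2}$ and $4K\eps n^3\le\xi M$.

Restrict $\theta$ in (S2) to a net of $O(1/\eps)$ points, and round all coefficients to $O(\log(1/\eps))$ bits. Do this so that each function in either family differs by at most $\eps\norm z$ from some function in the other. As $\norm{\gamma(t)}\le t$, the level $m_\gamma(t)$ of any path changes by at most $\eps t$. Now divide all functions by $30$. The result is a three-line problem $\Phi$, computable in time polynomial in $1/\eps$. Theorem~\ref{thm:realize}, used with $4\eps$, and Lemma~\ref{lem:pcp} give the following.
\begin{itemize}
\item In all cases $C^*(\Phi)\le31$. If $\mathcal G$ has a cycle, then $C^*(\Phi)\le c:=30/(1-\eps)$.
\item If some path has ratio at most $30/(1-3\eps)$, then $\mathcal G$ has a cycle. If that path is a repeated cell, $\mathcal G$ has a closed walk of length $p\le\log Q$, and a polygonal cell has at least $p$ edges.
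\end{itemize}
Note that $(1+\eps)c\le30/(1-3\eps)$.

\step{2. A counter.}
Let $\mathcal G$ be the cycle $v\mapsto v+1$ modulo $2^r$. It has a circuit of size $M=O(r)$, and every closed walk has length at least $2^r$. Given a small $\eps$, take the largest $r$ allowed by \eqref{eq:epsM}. Then $r\ge\eps^{-1/2}/\log^A(1/\eps)$ for an absolute $A$. This proves (i).

\step{3. Space-bounded computation.}
Take a deterministic one-tape machine, an input, and a space bound $S$ at least the length of the input. Let the vertices of $\mathcal G$ be its configurations, each with a step counter of $O(S)$ bits. An ordinary arc performs one step and increments the counter, without wrapping around. Add an arc from every accepting configuration to the initial configuration with counter zero. Every cycle uses an added arc, so a cycle exists exactly when the machine accepts. The graph has a circuit of size $M=O(S)$.

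Step~1 therefore reduces acceptance, in polynomial time, to distinguishing $C^*\le c$ from $C^*>(1+\eps)c$ with $1/\eps=\Ot(S^2)$. This proves (iii) and the hardness in (ii).

\step{4. Membership in PSPACE.}
Use the window graph with $D=2$ and $\bar C=31$. It suffices to decide whether $L_\eps\le c$, that is, whether some cycle has all its weights at least $(1-5\delta)/c$. A window has a description of polynomial length, and its weight is computable in polynomial time. A nondeterministic machine can guess the cycle one window at a time, remembering only the first and the current one. Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Savitch}, completes the proof.
\end{proof}

\section{Conclusion}
For Euclidean problems of bounded dimension and bounded value, a $(1+\eps)$-optimal cell needs at most $2^{\eps^{-1/2-o(1)}}$ edges, and some planar problems need that many. The upper bound gives a singly exponential approximation scheme for every $C_D^*$.

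The lower bound relies on targets made of several lines, chosen as a function of $\eps$. It leaves open whether the rotational symmetry of hyperplane search allows $C_3^*$ to be computed in time polynomial in $1/\eps$.

\appendix
\section{Counting and evaluating windows}\label{app:count}
A tile has at most $4n+1$ knots. Each knot, with its value, can be chosen in at most $(N+1)(6DN^2+1)^D$ ways. The logarithm of the number of windows is therefore $O(wDn\log(DN))$. This is $O(W)$, because
\[
w=O(\log2\bar C),\qquad N=12\bar C/\eps,\qquad n=O\bigl(\bar C\eps^{-1/2}\log^{1/2}(\bar C/\eps)\bigr).
\]
The conditions defining tiles, windows and arcs are checked exactly in rational arithmetic.

The curve $F$ of a window is $2$-Lipschitz and lies in $3B$. By \eqref{eq:lip}, the function minimized in its score is $5$-Lipschitz. Sampling $F$ at $O(N)$ rational times thus determines the score within $1/(8N)$ from $O(N)$ values of $m$ on finite rational sets.

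For a polyhedral problem these values are computed exactly. For hyperplanes, replace the unit sphere by a set of $(DN)^{O(D)}$ rational grid points at Hausdorff distance at most $1/(24N)$ from it. This changes $m$ by at most $1/(8N)$ and costs $2^{O(W)}$ operations. In both cases the score is known within $1/(4N)$. Subtracting $1/(4N)$ and rounding down to $(2N)^{-1}\Z$ gives a valid weight.

\section{Proof of the robust encoding}\label{app:pcp}
We use two published results.

\paragraph{Codes \cite{Spielman}.}
There are systematic binary codes that map $M$ bits to $O(M)$ bits, have relative distance bounded below by a positive constant, and have encoding circuits of size $O(M)$ constructible in polynomial time.

\paragraph{Assignment testers \cite{Dinur}.}
This result builds on \cite{BS}; see also the correction \cite{GM}. There are a constant $\xi_0>0$ and a polynomial-time algorithm that maps a satisfiable circuit of size $S$ to a list of $\Ot(S)$ constraints. Each constraint involves a bounded number of variables, taken from the inputs of the circuit and from auxiliary variables over a fixed finite alphabet. Every accepted input extends to an assignment satisfying all constraints. If an input is at relative Hamming distance $\Delta$ from the accepted inputs, every extension violates at least a fraction $\xi_0\Delta$ of the constraints.

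\begin{proof}[Proof of Lemma~\ref{lem:pcp}]
Pad the vertices of $\mathcal G$ with zeros to length $M$ and encode them. A circuit of size $O(M)$ accepts $(v,v')$ exactly when $v$ and $v'$ encode the tail and the head of an arc. Apply the assignment tester to it. Repeat the whole list, if necessary, until it has at least $M$ constraints. Add an always satisfied one-variable constraint for each bit of $v$ and $v'$. Let $b=\Ot(M)$ be the total number of constraints.

An element of $[n]$ is a constraint together with a satisfying assignment of its variables. Thus $b\le n=O(b)$. Join two elements in $E_0$ if they disagree on some variable. The elements belonging to one constraint form a clique, so independent sets have size at most $b$. Put $(i,j)$ in $E_1$ if, for some position $l$, the value that $i$ gives to $v'_l$ differs from the value that $j$ gives to $v_l$.

If $\mathcal G$ has a cycle, follow it in both directions forever. For each arc traversed, take an assignment that encodes it and satisfies all constraints. Its $b$ restrictions form $I_k$. This proves (i).

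Conversely, let $(I_k)$ have defect at most $\xi M$. Each $I_k$ defines a consistent partial assignment; complete it with fixed default values, and call its input part $(v^{(k)},v'^{(k)})$. At most a fraction $\xi$ of the tester's constraints is violated. Hence this pair is within relative distance $\xi/\xi_0$ of the encoding of an arc. For small $\xi$ the arc is unique, by the distance of the code.

Because of the one-variable constraints, each $I_k$ assigns all but at most $\xi M$ input bits. By the definition of $E_1$, the words $v'^{(k-1)}$ and $v^{(k)}$ then differ in at most $2\xi M$ positions. For small $\xi$, the distance of the code forces the head of arc $k-1$ to equal the tail of arc $k$. So the arcs form a walk. Arc $k$ depends only on $I_k$, which proves the statement about periods.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Koch1} F. Koch, \emph{Bellman search in arbitrary finite dimension: a self-similar cell theorem and effective computability of planar Shoreline search}, arXiv:2608.29032, 2026.
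\bibitem{Koch2} F. Koch, \emph{Bellman--Shoreline search in arbitrary dimension: exponential vector oscillators, active memory, precession, and effective computability}, arXiv:2608.29060, 2026.
\bibitem{BN} A. Beck and D. J. Newman, Yet more on the linear search problem, \emph{Israel J. Math.} 8 (1970), 419--429.
\bibitem{BCR} R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins, Searching in the plane, \emph{Inform. and Comput.} 106 (1993), 234--252.
\bibitem{AHKS} A. Antoniadis, R. Hoeksma, S. Kisfaludi-Bak, and K. Schewior, Online search for a hyperplane in high-dimensional Euclidean space, \emph{Inform. Process. Lett.} 177 (2022), 106262.
\bibitem{BKK} N. Bansal, J. Kuszmaul, and W. Kuszmaul, \emph{A nearly tight lower bound for the $d$-dimensional cow-path problem}, arXiv:2209.08427, 2022.
\bibitem{GW} M. Ghomi and J. Wenk, Shortest closed curve to contain a sphere in its convex hull, \emph{Bull. London Math. Soc.} 56 (2024).
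\bibitem{Tem1} A. Temerev, \emph{A new unconditional lower bound for shoreline search}, arXiv:2608.18362, 2026.
\bibitem{Tem2} A. Temerev, \emph{The logarithmic spiral is optimal for shoreline search: a computer-assisted proof}, arXiv:2609.24454, 2026.
\bibitem{GMMW} E. G\"unther, O. Maurer, N. Megow, and A. Wiese, \emph{A new approach to online scheduling: approximating the optimal competitive ratio}, arXiv:1204.0897, 2012.
\bibitem{AFHS} A. Antoniadis, K. Fleszar, R. Hoeksma, and K. Schewior, A PTAS for Euclidean TSP with hyperplane neighborhoods, \emph{ACM Trans. Algorithms} 16 (2020), Article 38.
\bibitem{DeVore} R. A. DeVore, Nonlinear approximation, \emph{Acta Numerica} 7 (1998), 51--150.
\bibitem{Dinur} I. Dinur, The PCP theorem by gap amplification, \emph{J. ACM} 54 (2007), Article 12.
\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy, Interactive proofs and the hardness of approximating cliques, \emph{J. ACM} 43 (1996), 268--292.
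\bibitem{HO} S. Hirahara and N. Ohsaka, Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems, \emph{Proc. STOC}, 2024.
\bibitem{KM} Karthik C. S. and P. Manurangsi, \emph{On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results}, preprint, 2023.
\bibitem{Savitch} W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, \emph{J. Comput. System Sci.} 4 (1970), 177--192.
\bibitem{Spielman} D. A. Spielman, Linear-time encodable and decodable error-correcting codes, \emph{IEEE Trans. Inform. Theory} 42 (1996), 1723--1731.
\bibitem{BS} E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity, \emph{SIAM J. Comput.} 38 (2008), 551--607.
\bibitem{GM} O. Goldreich and O. Meir, \emph{Bridging a small gap in the gap amplification of assignment testers}, Comment 3 on ECCC TR05-046, 2007; revised 2019.
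\end{thebibliography}

\end{document}
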